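# Sharp Convergence Rates of Two Distributed Algorithms for Network Resource Allocation with Nonsmooth Utility Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the network utility maximization (NUM) problem, sources share links of limited capacity, and each source has a concave, Lipschitz, possibly nonsmooth utility of its own rate. Iiduka showed that a projected proximal algorithm and a projected subgradient algorithm solve this problem over time-varying graphs with doubly stochastic weights. His rates for the utility error need an additional hypothesis on the trajectory. We prove that, after $K$ iterations with step sizes $\alpha(1-k/K)^2$, the last iterates of the same algorithms have utility error $\mathcal O(1/K)$ and constraint violation $\mathcal O(1/K^2)$. Neither that hypothesis nor a growth condition is needed, and no step sizes give these algorithms a better worst-case order of utility error. Under a growth condition of order $q>1$, step sizes tuned to the growth parameters give $\mathcal O(K^{-q/(q-1)})$, which is optimal among nonincreasing step sizes. This rate is $\mathcal O(1/K^2)$ for every mixture of logarithmic and piecewise linear utilities. The constants depend on the network, and our estimate of them is at least exponential in the number of sources.**

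***Index Terms*—Distributed optimization, last iterate, network utility maximization, nonsmooth utility function, proximity operator, step size, subgradient.**

## I. Introduction

Network resource allocation is commonly modeled by the *network utility maximization* (NUM) problem: choose the source rates so that the total utility is as large as possible and no link is overloaded. A source that gains nothing once its demand is met has a utility with a kink and a flat part. It is therefore natural to assume neither smoothness nor strong concavity.

Iiduka [6] analyzed two distributed algorithms for this setting. At each iteration, every source and link averages the estimates of its neighbors, takes a proximal or subgradient step for its own utility, and projects onto its own constraint set. Theorems III.1 and III.2 in [6] give three results:

- For a constant step size, the feasibility and utility errors are small along subsequences.
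- For nonsummable, square-summable step sizes, the iterates converge to a solution $\mathbf x^\star$.
- For suitable step sizes of order $1/k$, time averages of projected iterates have utility error $\mathcal O((1+\log k)/k)$ or $\mathcal O(1/k)$.

The last result assumes that the local averages $\mathbf v_i(k)$ and the feasible set $C$ satisfy, for some $c>0$ and all $k$,

$$
c\sum_i\|\mathbf v_i(k)-\mathbf x^\star\|^2\le\sum_i \mathrm d(\mathbf v_i(k),C)^2. \tag{A}
$$

Condition (A) concerns the unknown trajectory. As shown in Subsection III-B, it already forces $\|\mathbf v_i(k)-\mathbf x^\star\|=\mathcal O(1/k)$.

To our knowledge, in the absence of (A) or a growth condition, no rate better than $1/\sqrt k$ was available for these algorithms. For nonidentical constraint sets, Mai and Abed [13] and Romao et al. [17] obtained $\mathcal O(\log k/\sqrt k)$ for closely related schemes. For a common constraint set and a fixed graph, Wu et al. [20] recently obtained $\mathcal O(1/\sqrt K)$ for the last of $K$ iterates. The $\mathcal O(1/k)$ rate of Yu and Neely [22] belongs to a different algorithm, which uses dual variables, exact local minimization, and a fixed graph.

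The objective of this paper is to determine how fast the two algorithms of [6] can be when only their step sizes may be chosen. We exploit a feature of the NUM model that the above analyses of primal algorithms do not use: the utility and constraint of each source or link involve a single linear function of the rate vector.

This paper makes three contributions. First, it removes (A). Quadratically decreasing step sizes give a last-iterate utility error $\mathcal O(1/K)$ for all concave Lipschitz utilities, even for the subgradient algorithm (Theorems III.1 and III.2). Second, under a growth condition of order $q>1$, suitably tuned step sizes give $\mathcal O(K^{-q/(q-1)})$. This exponent is twice the one known for subgradient methods on general convex functions [8], [21], and it equals $2$ for the utilities used in [6]. Third, it gives matching lower bounds for both algorithms, over all step sizes for the first rate and over nonincreasing step sizes for the second (Theorem IV.1). The analysis also shows that a constant step size $\alpha$ eventually keeps all iterates within $\mathcal O(\alpha)$ of a single solution.

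Section II formulates the problem. Section III states the algorithms and the main theorems and compares them with existing results. Section IV gives the lower bounds, and Section V concludes. The proofs are in the appendices.

### A. Notation and Definitions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For a nonempty closed convex set $Z$, the metric projection, distance, and normal cone are $P_Z$, $\mathrm d(\cdot,Z)$, and $N_Z$. For a proper closed convex function $f$, the subdifferential is $\partial f$, and $\mathrm{Prox}_f(\mathbf x)$ is the minimizer of $f+\frac12\|\cdot-\mathbf x\|^2$.

Communication among a finite set $\mathcal V$ of users at time $k\in\{0,1,\dots\}$ is described by a directed graph $(\mathcal V,\mathcal E(k))$. The set $\mathcal N_i(k)$ consists of $i$ and all users from which $i$ receives a message at time $k$.

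## II. System Model and Problem Formulation

Let $\mathcal S$ be a set of $S$ sources and $\mathcal L$ a set of $L$ links. Link $l$ is used by a nonempty set $\mathcal S(l)$ of sources. The set of users is the disjoint union $\mathcal V:=\mathcal S\cup\mathcal L$, and $V:=S+L$. The rate vector is $\mathbf x=(x_s)_{s\in\mathcal S}\in\mathbb R^S$.

### A. Capacity Constraints

Given capacities $c_l\ge0$ and maximum rates $M_s>0$, define

$$
C_l:=\Big\{\mathbf x:\sum_{s\in\mathcal S(l)}x_s\le c_l\Big\},\qquad C_s:=\{\mathbf x:0\le x_s\le M_s\}. \tag{1}
$$

**Assumption II.1** *User $i$ knows the set $C_i$ in (1) and can evaluate $P_i:=P_{C_i}$.*

Let $\mathbf a_s$ be the $s$th coordinate vector, and let $\mathbf a_l$ be the indicator vector of $\mathcal S(l)$ scaled to unit length. Then

$$
C_i=\{\mathbf x:\langle\mathbf a_i,\mathbf x\rangle\in J_i\}\qquad(i\in\mathcal V) \tag{2}
$$

for closed intervals $J_i$. The routes enter our estimates through

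$$
\sigma:=\min\big\{\mathrm d(\mathbf a_i,\operatorname{span}\{\mathbf a_j\}_{j\in I}):\ i\in\mathcal V,\ I\subset\mathcal V,\ \mathbf a_i\notin\operatorname{span}\{\mathbf a_j\}_{j\in I}\big\}\in(0,1]. \tag{3}
$$

### B. Utility Function

**Assumption II.2**

(i) *The utility of source $s$ is $u_s(x_s)$, where $u_s\colon\mathbb R\to\mathbb R$ is concave and $G$-Lipschitz.*

(ii) *The utility of every link is $u_l:=0$.*

In [6], utilities are formally written as functions on $\mathbb R^S$, but in the model and in both examples the utility of a source depends only on its own rate. Our proofs need this property. The two examples are $w_s\log(x_s+p_s)$ with $w_s,p_s>0$, which we extend by its tangent to $x_s<0$, and a linear function truncated at a demand level.

### C. NUM Problem

**Problem II.1** *Under Assumptions II.1 and II.2,*

$$
\text{maximize } U(\mathbf x):=\sum_{s\in\mathcal S}u_s(x_s)\quad\text{subject to }\mathbf x\in C:=\bigcap_{i\in\mathcal V}C_i.
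$$

The set $C$ is compact and contains $\mathbf 0$. Hence the solution set $X^\star$ is nonempty, convex, and compact. We denote the optimal value by $U^\star$.

The problem has *growth of order $q>1$ with modulus $\mu>0$* if

$$
U^\star-U(\mathbf x)\ge\mu\,\mathrm d(\mathbf x,X^\star)^q\qquad(\mathbf x\in C). \tag{4}
$$

We assume (4) only where this is stated. The following standard type of error bound, proved in Appendix A, covers every mixture of the two examples above.

**Proposition II.1** *If each $u_s$ is, on $[0,M_s]$, either strongly concave or piecewise linear with finitely many pieces, then (4) holds with $q=2$ and some $\mu>0$.*

## III. Distributed Optimization Algorithms

### A. Assumptions

We use the connectivity and weight conditions of [6].

**Assumption III.1** *For some integer $Q\ge1$, the graph $(\mathcal V,\bigcup_{t=k}^{k+Q-1}\mathcal E(t))$ is strongly connected for every $k$.*

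**Assumption III.2** *Every matrix $W(k)=(w_{ij}(k))$ is doubly stochastic. For some $w\in(0,1)$, we have $w_{ij}(k)\ge w$ if $j\in\mathcal N_i(k)$, and $w_{ij}(k)=0$ otherwise.*

A *network constant* is a number that depends only on $S,L,\sigma,Q$, and $w$. In particular, it is independent of the utilities, capacities, maximum rates, initial points, and step sizes.

User $i$ keeps an estimate $\mathbf x_i(k)\in\mathbb R^S$. Define

$$
\begin{gathered}
\bar{\mathbf x}(k):=\frac1V\sum_{i}\mathbf x_i(k),\qquad D:=\mathrm d\big(P_C(\bar{\mathbf x}(0)),X^\star\big),\\
E(k):=\min_{\mathbf z\in C}\Big(\sum_i\|\mathbf x_i(k)-\mathbf z\|^2\Big)^{1/2}.
\end{gathered} \tag{5}
$$

Then $E(k)^2=\sum_i\|\mathbf x_i(k)-\bar{\mathbf x}(k)\|^2+V\mathrm d(\bar{\mathbf x}(k),C)^2$, so $E(k)$ measures both disagreement and infeasibility. We have $D\le\operatorname{diam}C$, and $E(0)=0$ if all users start at $\mathbf 0$.

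### B. Projected Proximal Algorithm

**Algorithm 1** (Projected proximal algorithm [6]). Choose step sizes $\alpha_k>0$ and arbitrary points $\mathbf x_i(0)\in\mathbb R^S$. At time $k$, each user $i$ computes

$$
\mathbf v_i(k):=\sum_{j\in\mathcal N_i(k)}w_{ij}(k)\mathbf x_j(k),\qquad
\mathbf x_i(k+1):=P_i\Big(\mathrm{Prox}_{-\alpha_ku_i(\langle\mathbf a_i,\cdot\rangle)}(\mathbf v_i(k))\Big).
$$

The main result is the following theorem, which is proved in Appendix A.

**Theorem III.1** *Under Assumptions II.1, II.2, III.1, and III.2, there are network constants $\rho\in(0,1)$ and $\kappa\ge1$ for which Algorithm 1 has the following properties.*

(i) *If $\sum_k\alpha_k=+\infty$ and $\bar\alpha:=\limsup_k\alpha_k<+\infty$, then there is $\mathbf x^\star\in X^\star$ such that*

$$
\limsup_{k\to\infty}\|\mathbf x_i(k)-\mathbf x^\star\|\le\kappa G\bar\alpha\qquad(i\in\mathcal V). \tag{6}
$$

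(ii) *Let $K\ge1$ and $\alpha_0\ge\dots\ge\alpha_{K-1}$. Let $\Lambda$ be any number with*

$$
\sum_{t=0}^k\rho^{k-t}\alpha_t\le\Lambda\alpha_k\qquad(0\le k<K), \tag{7}
$$

*and put $B:=\kappa\Lambda(G+E(0)/\alpha_0)$. Then there is $\mathbf y_K\in C$ such that $\|\mathbf x_i(K)-\mathbf y_K\|\le2B\alpha_{K-1}$ for all $i$, and*

$$
U^\star-U(\mathbf y_K)\le\frac{V(D+B\alpha_0)^2}{2\sum_{k=0}^{K-1}\alpha_k}+\frac{VB^2}{2}\sum_{k=1}^{K-1}\frac{(\alpha_{k-1}-\alpha_k)^2}{\alpha_k}. \tag{8}
$$

(iii) *For $\alpha>0$ and $\gamma\ge0$, consider the step sizes*

$$
\alpha_k:=\frac{\alpha}{(k+1)^\gamma}\Big(1-\frac kK\Big)^2\qquad(0\le k<K). \tag{9}
$$

*There are points $\mathbf y_K\in C$ for which the following hold.*

(a) *Let $\gamma=0$ and $\Gamma:=D+2\kappa(G\alpha+E(0))/(1-\rho)^3$. Then, for every $K\ge1$,*

$$
\max_i\|\mathbf x_i(K)-\mathbf y_K\|\le\frac{2\Gamma}{K^2},\qquad U^\star-U(\mathbf y_K)\le\frac{6V\Gamma^2}{\alpha K}. \tag{10}
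$$

*If the problem, the initial points, and $\alpha$ are fixed, then moreover $U^\star-U(\mathbf y_K)=o(1/K)$.*

(b) *Suppose that (4) holds, and let $\gamma=1/(q-1)$. Let $\alpha$ be arbitrary if $q>2$, larger than $8V/\mu$ if $q=2$, and sufficiently large if $q<2$. Then*

$$
\max_i\|\mathbf x_i(K)-\mathbf y_K\|=\mathcal O\big(K^{-2-\gamma}\big),\qquad U^\star-U(\mathbf y_K)=\mathcal O\big(K^{-q/(q-1)}\big). \tag{11}
$$

*The threshold for $\alpha$ depends only on network constants and $G,D,E(0),\mu,q$. The constants in (11) depend only on these quantities and $\alpha$.*

For a constant step size, part (i) replaces the subsequence statements of [6] by a bound on the distance from the whole tail to one solution. For vanishing step sizes, it gives convergence without square summability or monotonicity.

Part (ii) explains the faster rates. The usual subgradient estimate has the form $(D^2+c\sum\alpha_k^2)/\sum\alpha_k$, and no step sizes make it smaller than order $1/\sqrt K$. The second term of (8) involves the *differences* of consecutive step sizes instead. Large steps can therefore be used for most of the run, provided that they are reduced gradually.

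The point $\mathbf y_K$ is never computed. Since $U$ is $\sqrt SG$-Lipschitz, the utility rates in (iii) also hold for $|U^\star-U(\mathbf x_i(K))|$ and $U^\star-U(P_C(\mathbf x_i(K)))$, for every user $i$.

Exactly feasible rates can be obtained without $P_C$. Let source $s$ subtract $K^{-\gamma-3/2}$ from the $s$th coordinate of $\mathbf x_s(K)$ and take the positive part. For large $K$, the resulting vector lies between $\mathbf 0$ and $\mathbf y_K$ coordinatewise, so it belongs to $C$. The additional utility loss is $\mathcal O(K^{-\gamma-3/2})$.

If the horizon is unknown, one can run (9) with $\gamma=0$ on consecutive blocks of lengths $1,2,4,\dots$. By Lemma A.2, $E(k)$ remains bounded. At time $k\ge1$, the last completed block has length greater than $k/4$. By (10), the estimates stored at the end of that block have utility error $\mathcal O(1/k)$ and constraint violation $\mathcal O(1/k^2)$.

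Finally, we return to (A). For step sizes proportional to $1/(k+1)$, Lemma A.2 gives $\sum_i\mathrm d(\mathbf v_i(k),C)^2\le E(k)^2=\mathcal O(1/k^2)$. Thus (A) implies $\|\mathbf v_i(k)-\mathbf x^\star\|=\mathcal O(1/k)$. The theorem improves the rate in this case too. Take time $K$ as the initial time and perform $K$ further iterations of (9) with $\gamma=0$ and $\alpha=1/K$. Then $\Gamma=\mathcal O(1/K)$, and (10) gives a utility error $\mathcal O(1/K^2)$.

### C. Projected Subgradient Algorithm

The second algorithm of [6] is an instance of the scheme of Nedić, Ozdaglar, and Parrilo [15].

**Algorithm 2** (Projected subgradient algorithm). With $\mathbf v_i(k)$ as in Algorithm 1, each user $i$ picks any $h_i(k)\in\partial(-u_i)(\langle\mathbf a_i,\mathbf v_i(k)\rangle)$ and computes

$$
\mathbf x_i(k+1):=P_i\big(\mathbf v_i(k)-\alpha_kh_i(k)\mathbf a_i\big).
$$

**Theorem III.2** *Under the assumptions of Theorem III.1, all its conclusions hold for Algorithm 2, with the same constants and for every choice of subgradients.*

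Appendix A treats the two algorithms together.

### D. Existing Algorithms for Nonsmooth Convex Optimization

Yu and Neely [22] obtained $\mathcal O(1/k)$ for time averages in the NUM problem. Nedić, Olshevsky, and Shi [14] obtained $o(1/k)$ estimates for a related resource allocation problem. Both methods keep dual or correction variables, solve local minimization problems, and use a fixed graph. For time-varying directed graphs, Kim and Ahn [9] proved an $\mathcal O(1/k)$ rate for the dual value under strong convexity. Theorem III.2 reaches $\mathcal O(1/K)$ for the last primal iterate on time-varying graphs, with one subgradient per source per iteration and no strong concavity. Other methods can be faster: for linear programs, the centralized first-order method of Cole et al. [2] has polylogarithmic dependence on the accuracy. Our optimality claims concern Algorithms 1 and 2 only.

For general Lipschitz convex functions with growth of order $q$, the subgradient methods of Yang and Lin [21] and of Johnstone and Moulin [8] attain $\mathcal O(K^{-q/(2(q-1))})$. Wu et al. [20] obtained the decentralized last-iterate rate $\mathcal O(1/K)$ under strong convexity, also allowing stochastic subgradients. These results cover more objectives than ours, while (11) doubles the exponent for Problem II.1 with exact subgradients.

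Horizon-dependent step sizes were used in [7], [20], [23] to remove logarithmic factors from last-iterate bounds, and a condition of the form (7) appears in [20]. Restarted schedules that vanish quadratically at the end of each block are familiar from cosine annealing [12]. Here such schedules change the exponent of the rate.

The geometric tool in our proof is borrowed. A convex body with the property in Lemma A.3 underlies the Lipschitz continuity of the polyhedral Skorokhod map; see Dupuis and Ishii [3] and Krejčí and Vladimirov [11]. Our construction follows the Lyapunov functions used for the polyhedral play operator [10].

Closely related to our comparison argument is the result of Sharifnassab, Tsitsiklis, and Golestani [19]. They showed that subgradient flows of convex functions with finitely many linear pieces have bounded sensitivity to cumulative perturbations, with a constant depending on the function. This fails for general convex functions [18]. The new steps here are a comparison inequality whose constant is independent of the utilities (Lemma A.4) and the reference sequence that turns it into (8).

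## IV. Worst-Case Examples

Consider two sources, users $1$ and $2$, that share one link, user $3$. The capacity and both maximum rates equal $1$. Let $\mathbf x_i(0)=(1,1)$ for all $i$, and let

$$
W(k)=\frac13\begin{pmatrix}2&0&1\\0&2&1\\1&1&1\end{pmatrix}.
$$

Assumptions III.1 and III.2 hold. Define

$$
A_K:=\max\Big\{1,\sum_{k<K}\min\{\alpha_k,1\}\Big\}\le K,\qquad Y_K:=\operatorname{conv}\{P_C(\mathbf x_3(k)):1\le k\le K\}.
$$

The set $Y_K$ contains the last projected iterate of the link and every weighted average of its projected iterates. The next theorem is proved in Appendix B.

**Theorem IV.1** *On this network, each of Algorithms 1 and 2 has the following properties.*

(i) *If $u_1(t)=u_2(t)=t$, then $\mathrm d(\mathbf x_1(k+1),C)\ge\min\{\alpha_k,1\}/3$ for all $k$.*

(ii) *For every $K\ge1$ and all positive step sizes, there are linear utilities with slopes in $[7/8,9/8]$ such that*

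$$
U^\star-U(\mathbf y)\ge\frac1{11A_K}\ge\frac1{11K}\qquad(\mathbf y\in Y_K).
$$

*If $\sum_k\alpha_k<+\infty$, the first inequality also holds for $K=\infty$.*

(iii) *For every $q>1$ there is $c_q>0$ with the following property. For every $K\ge1$ and all nonincreasing positive step sizes, there are concave $3$-Lipschitz utilities that satisfy (4) with $\mu=1/(q3^q)$ and*

$$
U^\star-U(\mathbf y)\ge c_qK^{-q/(q-1)}\qquad(\mathbf y\in Y_K).
$$

Parts (ii) and (iii) match the utility bounds in (10) and (11). Part (i) shows that the order $\bar\alpha$ in (6) is sharp for small step sizes. Together with (6), parts (i) and (ii) show that the algorithms converge to a solution on all instances if and only if $\alpha_k\to0$ and $\sum_k\alpha_k=+\infty$.

The theorem also shows why removing (A) requires different step sizes. For step sizes proportional to $1/(k+1)$, the worst-case error in (ii) is at least of order $1/\log K$. More generally, no single infinite sequence makes both worst-case last-iterate errors $o(1/\sqrt k)$ as $k\to\infty$. Indeed, (i) would force $\alpha_k=o(1/\sqrt k)$, and then $A_K=o(\sqrt K)$ in (ii). This is why we use a horizon or stored estimates.

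## V. Conclusion

For NUM with concave Lipschitz utilities of individual rates, the best worst-case order of the utility error of the two algorithms in [6] is $1/K$. Quadratically decreasing step sizes attain it at the last iterate, without condition (A). Under growth of order $q>1$, the best order among nonincreasing step sizes is $K^{-q/(q-1)}$.

These results concern the dependence on $K$ for a fixed network. Our constant $\kappa$ contains the factor $(2/\sigma)^S$, so the classical bounds may be smaller for large networks and moderate $K$. We have not determined the best dependence on the network.

## Appendix A: Proofs of Theorems III.1 and III.2

Put $f_i:=-u_i$ and $\beta_k:=\alpha_k/V$. Let $F$ equal $-U$ on $C$ and $+\infty$ elsewhere. The $f_i$ are finite and the $C_i$ are polyhedral, so the sum and chain rules [16, Theorems 23.8 and 23.9] give

$$
\partial F(\mathbf y)=\sum_i\big(\partial f_i(\langle\mathbf a_i,\mathbf y\rangle)+N_{J_i}(\langle\mathbf a_i,\mathbf y\rangle)\big)\mathbf a_i\qquad(\mathbf y\in C). \tag{12}
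$$

In both algorithms, $\mathbf x_i(k+1)=P_i(\mathbf v_i(k)-\alpha_kh_i\mathbf a_i)$ with $h_i\in\partial f_i(\xi_i)\subset[-G,G]$. Here $\xi_i=\langle\mathbf a_i,\mathbf v_i(k)\rangle-\alpha_kh_i$ in Algorithm 1 and $\xi_i=\langle\mathbf a_i,\mathbf v_i(k)\rangle$ in Algorithm 2. We suppress the dependence of these scalars on $k$. By (2),

$$
\mathbf x_i(k+1)=\mathbf v_i(k)-\alpha_k(h_i+n_i)\mathbf a_i,\qquad n_i\in N_{J_i}(\xi_i'),\quad \xi_i':=\langle\mathbf a_i,\mathbf x_i(k+1)\rangle. \tag{13}
$$

The columns of $W(k)$ sum to one, and hence

$$
\bar{\mathbf x}(k+1)=\bar{\mathbf x}(k)-\beta_k\sum_i(h_i+n_i)\mathbf a_i. \tag{14}
$$

We need four lemmas. The first is a form of Hoffman's bound [5].

**Lemma A.1** *Let $Z_i$ be closed intervals such that $Z:=\{\mathbf x:\langle\mathbf a_i,\mathbf x\rangle\in Z_i\ (i\in\mathcal V)\}$ is nonempty. Then $\mathrm d(\mathbf x,Z)\le(S/\sigma)\max_i\mathrm d(\langle\mathbf a_i,\mathbf x\rangle,Z_i)$ for all $\mathbf x$.*

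*Proof:* Let $\mathbf z=P_Z(\mathbf x)$. By Carathéodory's theorem for cones, $\mathbf x-\mathbf z=\sum_{i\in I}\lambda_i\mathbf a_i$, where $\lambda_i\in N_{Z_i}(\langle\mathbf a_i,\mathbf z\rangle)$ and the $\mathbf a_i$ $(i\in I)$ are linearly independent. Thus $|I|\le S$, and (3) gives $\sigma|\lambda_i|\le\|\mathbf x-\mathbf z\|$. The claim follows from

$$
\|\mathbf x-\mathbf z\|^2=\sum_{i\in I}\lambda_i\langle\mathbf a_i,\mathbf x-\mathbf z\rangle\le\sum_{i\in I}|\lambda_i|\,\mathrm d(\langle\mathbf a_i,\mathbf x\rangle,Z_i).\qquad\square
$$

The second lemma is a constrained consensus estimate of a standard kind (cf. [13], [15]).

**Lemma A.2** *There are network constants $\rho\in(0,1)$ and $\kappa_1\ge1$ such that, for all $k$,*

$$
\varepsilon_k:=E(k)+E(k+1)+2G\alpha_k\le\kappa_1\Big(\rho^kE(0)+G\sum_{t=0}^k\rho^{k-t}\alpha_t\Big). \tag{15}
$$

*Proof:* On $(\mathbb R^S)^V$, define $T_t((\mathbf y_i)_i):=(P_i(\sum_jw_{ij}(t)\mathbf y_j))_i$. This map is nonexpansive and fixes every point of $\mathcal D:=\{(\mathbf z,\dots,\mathbf z):\mathbf z\in C\}$. With $X(k):=(\mathbf x_i(k))_i$, we have $E(k)=\mathrm d(X(k),\mathcal D)$ and

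$$
\|X(t+1)-T_tX(t)\|\le\sqrt VG\alpha_t.
$$

Fix $k$. Define $Y(t)=(\mathbf y_i(t))_i$ by $Y(k)=X(k)$ and $Y(t+1)=T_tY(t)$. Put $\mathbf m_i(t):=\sum_jw_{ij}(t)\mathbf y_j(t)$ and $\mathbf z:=P_C(\bar{\mathbf x}(k))$. The variance identity and the firm nonexpansiveness of $P_i$ show that, in step $t$, the quantity $\sum_i\|\mathbf y_i(t)-\mathbf z\|^2$ decreases by at least

$$
\sum_{i,j}w_{ij}(t)\|\mathbf y_j(t)-\mathbf m_i(t)\|^2+\sum_i\|\mathbf y_i(t+1)-\mathbf m_i(t)\|^2.
$$

Let $\Delta^2$, with $\Delta\ge0$, be its total decrease between times $k$ and $k+Q$. Then

$$
\|\mathbf y_i(t+1)-\mathbf y_j(t)\|\le2\Delta/\sqrt w\qquad(j\in\mathcal N_i(t),\ k\le t<k+Q).
$$

Join $(i,t+1)$ to $(j,t)$ for all these indices. The resulting undirected graph on $\mathcal V\times\{k,\dots,k+Q\}$ is connected, by Assumption III.1 and because $i\in\mathcal N_i(t)$. Hence all the points $\mathbf y_i(t)$ in this time window lie within $2V(Q+1)\Delta/\sqrt w$ of each other.

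Since $\mathbf y_i(k+1)\in C_i$, each of these points is within the same distance of every $C_i$. Lemma A.1 therefore gives

$$
E(k)\le b\Delta,\qquad b:=2V^{3/2}(Q+1)(1+S/\sigma)/\sqrt w>1.
$$

Set $\rho:=(1-b^{-2})^{1/(2Q)}$. Then $\mathrm d(Y(k+Q),\mathcal D)^2\le E(k)^2-\Delta^2\le\rho^{2Q}E(k)^2$. By nonexpansiveness,

$$
E(k+Q)\le\rho^QE(k)+\sqrt VG\sum_{t=k}^{k+Q-1}\alpha_t,\qquad E(k+1)\le E(k)+\sqrt VG\alpha_k.
$$

Use the first inequality on complete blocks of length $Q$ and the second on the remaining steps. This yields

$$
E(k)\le\sqrt V\rho^{-2Q}\Big(\rho^kE(0)+G\sum_{t<k}\rho^{k-t}\alpha_t\Big).
$$

Thus (15) holds with $\kappa_1:=2\sqrt V\rho^{-2Q}+2$. $\square$

Put $R:=(2/\sigma)^S$. The next lemma is the tool taken from [3], [10], [11]; we prove the version we need.

**Lemma A.3** *There is a norm $\|\cdot\|_\circ$ on $\mathbb R^S$ with $\|\mathbf z\|\le\|\mathbf z\|_\circ\le2\|\mathbf z\|$ and the following property. If $\mathbf z\in\mathbb R^S$ and real numbers $\lambda_i$ satisfy*

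$$
\lambda_i\langle\mathbf a_i,\mathbf z\rangle\ge0\quad\text{for every } i \text{ with }|\langle\mathbf a_i,\mathbf z\rangle|\ge\|\mathbf z\|_\circ/R, \tag{16}
$$

*then $\|\mathbf z+\sum_i\lambda_i\mathbf a_i\|_\circ\ge\|\mathbf z\|_\circ$.*

*Proof:* Let $\mathcal H$ be the finite family of subspaces $\{\mathbf a_j:j\in I\}^\perp$ with $I\subset\mathcal V$. It includes $\mathbb R^S$. For $0\le m\le S$, put

$$
b_m:=(2/\sigma)^m-1,\qquad r_m:=(R^2-b_m^2)^{1/2}>0,
$$

and define

$$
\|\mathbf z\|_\circ:=R\max_{H\in\mathcal H}\frac{\|P_H\mathbf z\|}{r_{\operatorname{codim}H}}.
$$

The choice $H=\mathbb R^S$ gives $\|\mathbf z\|_\circ\ge\|\mathbf z\|$. For $m<S$ we have $b_m\le R/2$, so $r_m\ge R/2$. This gives $\|\mathbf z\|_\circ\le2\|\mathbf z\|$.

The last assertion is trivial for $\mathbf z=\mathbf 0$, so by scaling we may assume $\|\mathbf z\|_\circ=R$. Choose $H$ attaining the maximum. Let $m<S$ be its codimension and put $\mathbf n:=P_H\mathbf z$. Then $\|\mathbf n\|=r_m$ and

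$$
\|\mathbf z-\mathbf n\|^2\le R^2-r_m^2=b_m^2.
$$

Consider an index $i$ with $\langle\mathbf a_i,\mathbf n\rangle\ne0$. Then $P_H\mathbf a_i\ne\mathbf 0$, so $\|P_H\mathbf a_i\|\ge\sigma$ by (3). The subspace $H':=H\cap\mathbf a_i^\perp\in\mathcal H$ has codimension $m+1$, and $H$ is the orthogonal sum of $H'$ and the line spanned by $P_H\mathbf a_i$. Therefore

$$
r_m^2=\|P_{H'}\mathbf z\|^2+\frac{\langle\mathbf a_i,\mathbf n\rangle^2}{\|P_H\mathbf a_i\|^2}\le r_{m+1}^2+\frac{\langle\mathbf a_i,\mathbf n\rangle^2}{\sigma^2}.
$$

It follows that

$$
|\langle\mathbf a_i,\mathbf n\rangle|\ge\sigma(b_{m+1}^2-b_m^2)^{1/2}\ge\sigma(b_{m+1}-b_m)=(2-\sigma)(1+b_m)\ge1+b_m.
$$

Since $|\langle\mathbf a_i,\mathbf z-\mathbf n\rangle|\le b_m$, the number $\langle\mathbf a_i,\mathbf z\rangle$ has the sign of $\langle\mathbf a_i,\mathbf n\rangle$ and has modulus at least $1=\|\mathbf z\|_\circ/R$. By (16), $\lambda_i\langle\mathbf a_i,\mathbf n\rangle\ge0$.

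This last inequality is trivial for the other indices. Hence $\mathbf z':=\mathbf z+\sum_i\lambda_i\mathbf a_i$ satisfies

$$
r_m\|P_H\mathbf z'\|\ge\langle\mathbf z',\mathbf n\rangle\ge\langle\mathbf z,\mathbf n\rangle=r_m^2,
$$

and so $\|\mathbf z'\|_\circ\ge R$. $\square$

We now compare a distributed iteration with a centralized proximal step. The previous error and the new error combine through a maximum, so errors do not accumulate over time.

**Lemma A.4** *For every $k$ and every $\mathbf p\in\mathbb R^S$,*

$$
\|\bar{\mathbf x}(k+1)-\mathrm{Prox}_{\beta_kF}(\mathbf p)\|_\circ\le\max\{\|\bar{\mathbf x}(k)-\mathbf p\|_\circ,\ R\varepsilon_k\}. \tag{17}
$$

*Proof:* Nonexpansiveness of $P_i$ gives

$$
\|\mathbf x_i(k+1)-\mathbf v_i(k)\|\le G\alpha_k+\mathrm d(\mathbf v_i(k),C_i)\le G\alpha_k+E(k).
$$

Also, $\|\mathbf x_i(k+1)-\bar{\mathbf x}(k+1)\|\le E(k+1)$. Consequently,

$$
|\xi_i-\langle\mathbf a_i,\bar{\mathbf x}(k+1)\rangle|\le\varepsilon_k,\qquad|\xi_i'-\langle\mathbf a_i,\bar{\mathbf x}(k+1)\rangle|\le\varepsilon_k. \tag{18}
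$$

Let $\mathbf y:=\mathrm{Prox}_{\beta_kF}(\mathbf p)$ and $\mathbf z:=\bar{\mathbf x}(k+1)-\mathbf y$. By (12), $\mathbf p-\mathbf y=\beta_k\sum_i(\tilde h_i+\tilde n_i)\mathbf a_i$ with $\tilde h_i\in\partial f_i(\langle\mathbf a_i,\mathbf y\rangle)$ and $\tilde n_i\in N_{J_i}(\langle\mathbf a_i,\mathbf y\rangle)$. Together with (14), this gives

$$
\bar{\mathbf x}(k)-\mathbf p=\mathbf z+\sum_i\lambda_i\mathbf a_i,\qquad\lambda_i:=\beta_k(h_i-\tilde h_i+n_i-\tilde n_i).
$$

We may suppose that $\|\mathbf z\|_\circ>R\varepsilon_k$. Let $i$ satisfy $|\langle\mathbf a_i,\mathbf z\rangle|\ge\|\mathbf z\|_\circ/R$. By (18), both $\xi_i-\langle\mathbf a_i,\mathbf y\rangle$ and $\xi_i'-\langle\mathbf a_i,\mathbf y\rangle$ are nonzero and have the sign of $\langle\mathbf a_i,\mathbf z\rangle$. The operators $\partial f_i$ and $N_{J_i}$ are monotone on $\mathbb R$, so $\lambda_i\langle\mathbf a_i,\mathbf z\rangle\ge0$.

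Thus (16) holds, and Lemma A.3 gives $\|\mathbf z\|_\circ\le\|\bar{\mathbf x}(k)-\mathbf p\|_\circ$. $\square$

We prove both theorems with $\rho$ from Lemma A.2 and $\kappa:=(R+1)\kappa_1/(1-\rho)$.

*Proof of part (i):* By (15), $\limsup_k\varepsilon_k\le\kappa_1G\bar\alpha/(1-\rho)$. Fix $m$, and define $\mathbf y(m):=\bar{\mathbf x}(m)$ and $\mathbf y(k+1):=\mathrm{Prox}_{\beta_kF}(\mathbf y(k))$ for $k\ge m$.

For a proper closed convex function on $\mathbb R^S$ that has a minimizer, the proximal point sequence with positive nonsummable step sizes converges to a minimizer [1, Theorem 27.1]. Hence $\mathbf y(k)\to\mathbf x_m^\star$ for some $\mathbf x_m^\star\in X^\star$.

By (17) and induction, $\|\bar{\mathbf x}(k)-\mathbf y(k)\|_\circ\le R\sup_{t\ge m}\varepsilon_t$. Since $\|\mathbf x_i(k)-\bar{\mathbf x}(k)\|\le\varepsilon_k$, we obtain

$$
\limsup_k\|\mathbf x_i(k)-\mathbf x_m^\star\|\le(R+1)\sup_{t\ge m}\varepsilon_t.
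$$

Let $m\to\infty$ along a subsequence on which $\mathbf x_m^\star$ converges in the compact set $X^\star$. The limit satisfies (6). $\square$

*Proof of part (ii):* Put $\alpha_{-1}:=\alpha_0$ and $\delta_k:=B\alpha_{k-1}$ for $0\le k\le K$. Condition (7) implies $\rho^k\alpha_0\le\Lambda\alpha_k$. Hence (15) gives

$$
R\varepsilon_k\le R\kappa_1\Lambda\big(G+E(0)/\alpha_0\big)\alpha_k\le\delta_{k+1}\qquad(k<K).
$$

We construct a reference sequence in $C$ that is moved toward $\bar{\mathbf x}(k)$ whenever the step size decreases. Let $\mathbf y(0):=P_C(\bar{\mathbf x}(0))$ and

$$
\mathbf p(k):=\mathbf y(k)+\Big(1-\frac{\alpha_k}{\alpha_{k-1}}\Big)(\bar{\mathbf x}(k)-\mathbf y(k)),\qquad\mathbf y(k+1):=\mathrm{Prox}_{\beta_kF}(\mathbf p(k)).
$$

We claim that

$$
\|\bar{\mathbf x}(k)-\mathbf y(k)\|_\circ\le\delta_k\quad(k\le K),\qquad\|\mathbf p(k)-\mathbf y(k)\|\le\delta_k-\delta_{k+1}\quad(k<K). \tag{19}
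$$

The first inequality holds at $k=0$ because $\|\bar{\mathbf x}(0)-\mathbf y(0)\|_\circ\le2E(0)\le\delta_0$. Suppose that it holds at some $k<K$. The definition of $\mathbf p(k)$ gives the second inequality and also $\|\bar{\mathbf x}(k)-\mathbf p(k)\|_\circ\le\delta_{k+1}$. Lemma A.4 then gives the first inequality at $k+1$, which proves (19).

Set $\mathbf y_K:=\mathbf y(K)$. Then $\|\mathbf x_i(K)-\mathbf y_K\|\le\varepsilon_{K-1}+\delta_K\le2B\alpha_{K-1}$.

It remains to estimate $g_k:=U^\star-U(\mathbf y(k))\ge0$. Put $d_k:=\mathrm d(\mathbf y(k),X^\star)$. We adapt the proximal point analysis of Güler [4]. The inclusion $\mathbf p(k)-\mathbf y(k+1)\in\beta_k\partial F(\mathbf y(k+1))$ implies

$$
2\beta_k\big(F(\mathbf y(k+1))-F(\mathbf z)\big)\le\|\mathbf p(k)-\mathbf z\|^2-\|\mathbf y(k+1)-\mathbf z\|^2\qquad(\mathbf z\in C). \tag{20}
$$

Taking $\mathbf z=\mathbf y(k)$ and using (19), we get

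$$
g_{k+1}\le g_k+\frac{(\delta_k-\delta_{k+1})^2}{2\beta_k}. \tag{21}
$$

Next, fix $0\le m<n\le K$. Take $\mathbf z=P_{X^\star}(\mathbf y(m))$ and put $\ell_k:=\|\mathbf y(k)-\mathbf z\|+\delta_k$. The left side of (20) is now nonnegative, so the first norm on its right side is at least the second. Adding $\delta_{k+1}$ to both norms therefore does not decrease the difference of their squares. By (19), $\|\mathbf p(k)-\mathbf z\|+\delta_{k+1}\le\ell_k$. Hence

$$
2\beta_kg_{k+1}\le\ell_k^2-\ell_{k+1}^2.
$$

Summing over $m\le k<n$ shows that some $j\in\{m+1,\dots,n\}$ satisfies $g_j\le\ell_m^2/(2\sum_{k=m}^{n-1}\beta_k)$. Applying (21) from $j$ to $n$ gives

$$
g_n\le\frac{V(d_m+\delta_m)^2}{2\sum_{k=m}^{n-1}\alpha_k}+\frac{VB^2}{2}\sum_{k=m}^{n-1}\frac{(\alpha_{k-1}-\alpha_k)^2}{\alpha_k}. \tag{22}
$$

The case $(m,n)=(0,K)$ is (8). $\square$

*Proof of part (iii):* The step sizes (9) are nonincreasing. For $t\le k<K$, both $(k+1)/(t+1)$ and $(K-t)/(K-k)$ are at most $1+k-t$. Thus (7) holds whenever $\Lambda\ge\sum_{j\ge0}(1+j)^{\gamma+2}\rho^j$. We fix such a $\Lambda$, depending only on $\rho$ and $\gamma$, and use the sequence constructed in part (ii).

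(a) We may take $\Lambda=2/(1-\rho)^3$, so that $\Gamma=D+B\alpha$. Since $\alpha_{K-1}=\alpha/K^2$, the first bound in (10) follows. For $1\le j\le K$ and $1\le k<K$,

$$
\sum_{t=K-j}^{K-1}\alpha_t\ge\frac{\alpha j^3}{3K^2},\qquad\frac{(\alpha_{k-1}-\alpha_k)^2}{\alpha_k}=\frac{\alpha(2(K-k)+1)^2}{K^2(K-k)^2}\le\frac{9\alpha}{K^2}. \tag{23}
$$

Therefore (8) gives

$$
g_K\le\frac{3V\Gamma^2}{2\alpha K}+\frac{9VB^2\alpha}{2K}\le\frac{6V\Gamma^2}{\alpha K}.
$$

For the last assertion, fix $\tau\in(0,1/2)$ and let $n:=K-\lceil\tau K\rceil$, with $K$ large. Monotonicity and (23) give $\sum_{k<n}\alpha_k\ge\alpha n/3$. Thus (22) on $[0,n]$ yields $g_n=\mathcal O(1/K)$. Since $U$ is continuous and $C$ is compact, $d_n\to0$ as $K\to\infty$. Moreover, $\delta_n\to B\alpha\tau^2$. Now (22) on $[n,K]$ and (23) give

$$
\limsup_{K\to\infty}Kg_K\le\tfrac32VB^2\alpha\tau+\tfrac92VB^2\alpha\tau.
$$

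Letting $\tau\to0$ proves $g_K=o(1/K)$.

(b) Put $c:=2^{\gamma+2}$. For $1\le k<K$ we have $\alpha_{k-1}/\alpha_k\le(1+1/\min\{k,K-k\})^{\gamma+2}$. By convexity, $(1+t)^{\gamma+2}\le1+ct$ on $[0,1]$. Hence

$$
\alpha_{k-1}-\alpha_k\le\frac{c\,\alpha_k}{\min\{k,K-k\}}. \tag{24}
$$

Suppose that $d_{k+1}>0$. The convex function $\mathrm d(\cdot,X^\star)$ has at $\mathbf y(k+1)$ the gradient $\mathbf n:=(\mathbf y(k+1)-P_{X^\star}(\mathbf y(k+1)))/d_{k+1}$. Its convexity and the subgradient inequality for $F$ give

$$
\mathrm d(\mathbf p(k),X^\star)\ge d_{k+1}+\langle\mathbf n,\mathbf p(k)-\mathbf y(k+1)\rangle\ge d_{k+1}+\beta_k\frac{g_{k+1}}{d_{k+1}}.
$$

By (4) and (19), it follows that

$$
d_k-d_{k+1}\ge\beta_k\mu\,d_{k+1}^{\,q-1}-B(\alpha_{k-1}-\alpha_k). \tag{25}
$$

Choose $A>D$ such that

$$
\frac{\mu A^{q-1}}{2V}\ge2cB+\frac{4\gamma A}{\alpha}. \tag{26}
$$

Every large $A$ works if $q>2$, or if $q=2$ and $\alpha>8V/\mu$. If $q<2$, note that $B\le B_1:=\kappa\Lambda(G+E(0))$ for $\alpha\ge1$. In this case, first choose $A>D$ with $\mu A^{q-1}/(2V)>2cB_1$. Then (26) holds for all large $\alpha$.

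The case $K=1$ is covered by (ii), so let $K\ge2$ and $m:=\lceil K/2\rceil<K$. We show by induction that $d_k\le A(k+1)^{-\gamma}$ for $k\le m$. This holds for $k=0$. Suppose that it holds for some $k<m$ but that $d_{k+1}>A(k+2)^{-\gamma}$. Since $\gamma(q-1)=1$ and $k<K/2$,

$$
d_{k+1}^{\,q-1}\ge\frac{A^{q-1}}{2(k+1)},\qquad\alpha_{k-1}-\alpha_k\le\frac{2c\,\alpha_k}{k+1},\qquad\alpha_k\ge\frac{\alpha}{4(k+1)^\gamma}.
$$

The middle inequality follows from (24), and it is trivial for $k=0$. Now (25) and (26) imply

$$
d_k-d_{k+1}\ge\frac{\alpha_k}{k+1}\Big(\frac{\mu A^{q-1}}{2V}-2cB\Big)\ge\frac{\gamma A}{(k+1)^{\gamma+1}}.
$$

On the other hand, $d_k-d_{k+1}<A((k+1)^{-\gamma}-(k+2)^{-\gamma})\le\gamma A(k+1)^{-\gamma-1}$. This contradiction completes the induction.

Consequently, $d_m+\delta_m=\mathcal O(K^{-\gamma})$. Using $K-m\ge K/3$ and (24), we also have

$$
\sum_{k=m}^{K-1}\alpha_k\ge\frac{\alpha K^{1-\gamma}}{81},\qquad\sum_{k=m}^{K-1}\frac{(\alpha_{k-1}-\alpha_k)^2}{\alpha_k}\le\sum_{k=m}^{K-1}\frac{c^2\alpha}{(k+1)^\gamma K^2}=\mathcal O(K^{-1-\gamma}).
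$$

Inequality (22) on $[m,K]$ gives $g_K=\mathcal O(K^{-1-\gamma})$, where $1+\gamma=q/(q-1)$. Finally, $\alpha_{K-1}=\alpha K^{-2-\gamma}$ gives the first bound in (11). This proves Theorems III.1 and III.2. $\square$

*Proof of Proposition II.1:* Fix $\mathbf x^\star\in X^\star$ and put $t_i:=\langle\mathbf a_i,\mathbf x^\star\rangle$. By (12), there are $\pi_i\in\partial f_i(t_i)+N_{J_i}(t_i)$ with $\sum_i\pi_i\mathbf a_i=\mathbf 0$. The functions $\psi_i(t):=f_i(t)-f_i(t_i)-\pi_i(t-t_i)$ are nonnegative on $J_i$, and

$$
U^\star-U(\mathbf x)=\sum_i\psi_i(\langle\mathbf a_i,\mathbf x\rangle)\qquad(\mathbf x\in C).
$$

Let $Z_i$ be the closed interval of zeros of $\psi_i$ in $J_i$. Then $X^\star=\{\mathbf x:\langle\mathbf a_i,\mathbf x\rangle\in Z_i\ (i\in\mathcal V)\}$. On $J_i$, each $\psi_i$ is strongly convex, or convex with finitely many linear pieces. In either case, it is at least a positive multiple of $\mathrm d(t,Z_i)^2$ on each bounded subset of $J_i$. Since $C$ is bounded, Lemma A.1 gives (4) with $q=2$. $\square$

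## Appendix B: Proof of Theorem IV.1

Call a state *symmetric* if

$$
\mathbf x_1=(a,b),\quad\mathbf x_2=(b,a),\quad\mathbf x_3=(c,c),\qquad\tfrac12\le c\le b\le a\le1.
$$

The initial state is symmetric. Suppose that, in a symmetric state, both sources use the same marginal utility $g=-h_1=-h_2\ge1$. Then the next state is symmetric, with

$$
a^+=\min\Big\{1,\frac{2a+c}3+\alpha_kg\Big\}\ge\min\Big\{1,\frac12+\alpha_k\Big\},\qquad b^+=\frac{2b+c}3,\qquad c^+=\frac12. \tag{27}
$$

Write $\omega(\mathbf y):=y_1-y_2$ for $\mathbf y=(y_1,y_2)$, and put $\mathbf o:=(1/2,1/2)$.

*Proof of (i):* All states are symmetric. By (27), the coordinates of $\mathbf x_1(k+1)$ sum to at least $1+\min\{1/2,\alpha_k\}$. Its distance from $C$ is therefore at least $\min\{1/2,\alpha_k\}/\sqrt2\ge\min\{1,\alpha_k\}/3$. $\square$

*Proof of (ii):* Let $\eta:=1/(8A_K)$, $u_1(t):=(1+\eta)t$, and $u_2(t):=(1-\eta)t$. Then $U^\star=1+\eta$. For linear utilities the two algorithms coincide, and iteration $k$ is a nonexpansive map $\Phi_k^\eta$ of the joint state $X$. At every symmetric state,

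$$
\|\Phi_k^\eta X-\Phi_k^0X\|\le\sqrt2\,\eta\min\{\alpha_k,1\}.
$$

For $\alpha_k\le1$, this follows from nonexpansiveness of the projections. For $\alpha_k>1$, both maps truncate each source's own coordinate to $1$, so they agree.

The trajectory in (i) is symmetric and has $\mathbf x_3(k)=\mathbf o$ for $k\ge1$. Comparing with it and summing the above bounds gives $\|\mathbf x_3(k)-\mathbf o\|\le\sqrt2/8$ for $1\le k\le K$. As $\mathbf o\in C$, the same bound holds for every $\mathbf y\in Y_K$. Thus $\omega(\mathbf y)\le1/4$ and

$$
U^\star-U(\mathbf y)=1-(y_1+y_2)+\eta(1-\omega(\mathbf y))\ge\frac{3\eta}4\ge\frac1{11A_K}.
$$

The argument also applies to $K=\infty$ when $A_\infty$ is finite. $\square$

*Proof of (iii):* Let $r\in(0,1/4]$, to be chosen below. Put $\theta_1:=r$, $\theta_2:=-r$, and

$$
\phi(\tau):=\big(\min\{1,\max\{|\tau|,r\}\}\big)^{q-1},\qquad u_s(t):=2t-\int_{\theta_s}^{t-1/2}\operatorname{sgn}(\tau-\theta_s)\phi(\tau)\,d\tau.
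$$

Both integrands are nondecreasing. Hence the utilities are concave, with slopes in $[1,3]$, and their derivatives coincide on $(1/2+r,\infty)$.

The integrals are nonnegative, so $U^\star=2$, attained at $\mathbf x^\star:=\mathbf o+(r,-r)$. For $|\tau|\le1$ we have $\phi(\tau)\ge(|\tau-\theta_s|/2)^{q-1}$. Thus, for $\mathbf x\in C$,

$$
U^\star-U(\mathbf x)\ge\sum_{s=1}^2\frac{|x_s-x_s^\star|^q}{q2^{q-1}}\ge\frac{\|\mathbf x-\mathbf x^\star\|^q}{q3^q}. \tag{28}
$$

Let $m$ be the first $k<K$ at which the first coordinate of $\mathbf v_1(k)$ is at most $1/2+r$. Put $m:=K$ if there is no such $k$. Note that $m\ge1$.

In a symmetric state at a time $k<m$, both sources evaluate their utilities at points above $1/2+r$. This includes Algorithm 1, because positive slopes move the proximal point upward. The derivatives agree in this region, so the two sources use the same marginal utility; for Algorithm 1 this follows from uniqueness of the proximal point. By (27), the state is symmetric up to time $m$, and $\mathbf x_3(k)=\mathbf o$ for $1\le k\le m$.

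Suppose that $m<K$. At time $m$ we have $c=1/2$ and $(2a+c)/3\le1/2+r$, so $a\le1/2+3r/2<1$. By (27), $\alpha_{m-1}\le3r/2$. Monotonicity then gives $\alpha_k\le3r/2$ for $k\ge m$. Moreover, $E(m)$ and $\|\bar{\mathbf x}(m)-\mathbf x^\star\|$ are $\mathcal O(r)$.

Lemma A.2, started at time $m$, gives $\varepsilon_k=\mathcal O(r)$ for $m\le k<K$. Lemma A.4 with $\mathbf p=\mathbf x^\star$ then gives $\|\bar{\mathbf x}(k)-\mathbf x^\star\|=\mathcal O(r)$ for $m\le k\le K$. The implied constants are absolute, because the network is fixed and $G=3$. By (18), there is thus an absolute constant $c_0\ge1$ such that, for $m\le k<K$, the numbers $\xi_1,\xi_2$ and all coordinates of all $\mathbf x_i(k+1)$ lie within $c_0r$ of $1/2$.

Now choose $r:=K^{-1/(q-1)}/(4c_0)$, so that $c_0r\le1/4$. For $m\le k<K$, it follows that $n_1=n_2=0$, that $\mathbf x_3(k+1)\in C$, and that

$$
|h_1-h_2|\le2(c_0r)^{q-1}\le2/K.
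$$

Since $\omega(\mathbf a_3)=0$, equation (14) gives

$$
|\omega(\bar{\mathbf x}(k+1))-\omega(\bar{\mathbf x}(k))|\le\frac{\alpha_k}3\cdot\frac2K\le\frac rK\qquad(m\le k<K).
$$

We have $\omega(\bar{\mathbf x}(m))=0$ and $\omega(\mathbf x_3(k+1))=\omega(\mathbf v_3(k))=\omega(\bar{\mathbf x}(k))$. Therefore, whether or not $m<K$, every $\mathbf y\in Y_K$ satisfies $|\omega(\mathbf y)|\le r$.

Since $\omega(\mathbf x^\star)=2r$, we get $\|\mathbf y-\mathbf x^\star\|\ge r/\sqrt2$. Inequality (28) proves the claim with $c_q:=q^{-1}(12\sqrt2\,c_0)^{-q}$. $\square$
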